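\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{Tight Energy, Latency, and Reliability Tradeoffs for Read-Once Decoding Circuits at Fixed Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decoders in the Thompson model are considered that read each channel output at most once, with any degree of serialization. For fixed rate, block length $n$ and block error probability $p\le1/2$, let $L=\min\{n,\ln(n/p)\}$. A decoder of latency $T$ is proved to need $T=\Omega(\ln L)$ and energy $\Omega(LT+n\sqrt L+nL/T)$. When input and output times are fixed in advance, this holds on the Gaussian channel and on every discrete memoryless channel having an output letter reachable from all inputs, such as the erasure channel. For decoders with a growing number of output nodes, it raises the known exponent of $L$ from $1/5$ to $1/2$. On the Gaussian channel, and on discrete channels whose transition probabilities are all positive, the bounds hold even for the expected latency and energy of decoders with data-dependent timing. That extension is shown to be false on the erasure channel. Finally, at every fixed rate below capacity and for $p\ge e^{-an}$, with $a>0$ a constant, circuits are constructed that attain the bound within a constant factor at every latency above a constant multiple of $\ln L$.
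\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ollowing} \cite{ElGamal,GGS,BK15,BK19}, we measure the energy of a decoder in Thompson's model \cite{Thompson} by $E=AT$, its area times its number of clock cycles. We ask which pairs $(A,T)$ are compatible with a given reliability.

\begin{defn}
An \emph{$(n,R,p)$-code} is an encoder and a decoder that convey $k\ge Rn$ independent fair bits in at most $n$ channel uses, with block error probability $\Pe\le p$. For $0<p\le1/2$ we put
\begin{equation}
L=\min\left\{n,\ \ln\frac np\right\},\qquad
\Phi(T)=L+\frac{n\sqrt L}{T}+\frac{nL}{T^2}.\label{eq:Phi}
\end{equation}
\end{defn}

The main theorem of Blake and Kschischang \cite[Thm.~1]{BK19} concerns fully parallel decoders that run for a fixed time on the erasure channel. At fixed rate, and for $\ln(1/p)=o(n)$, it gives $E=\Omega(n\sqrt{\ln(1/p)})$ and $AT^2=\Omega(n\ln(1/p))$. The energy bound relies on $A\ge n$, which need not hold once a circuit reuses its input nodes. For decoders with a growing number of output nodes, the bound of \cite[Thm.~4]{BK19} is $\Omega(n\ln^{1/5}(1/p))$, and it requires all output nodes to act in the same cycles.

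We prove that the least area at latency $T$ is $\Theta(\Phi(T))$, in the following sense. Throughout, the channel and rate are fixed, and each input is read at most once, at a predetermined node.
\begin{enumerate}
\item Every decoder with a fixed input and output schedule has $A=\Omega(\Phi(T))$ and $T=\Omega(\ln L)$. In particular $E=\Omega(n\sqrt L)$, with no assumption of parallelism or regularity. The channel may be Gaussian, or any discrete memoryless channel having an output letter reachable from all inputs (Theorem~\ref{thm:main}(a)).
\item Suppose the channel is Gaussian or has only positive transition probabilities, as the binary symmetric channel does. Then the same bounds hold when the decoder chooses from the data when to read, write and stop, and $T$ is its \emph{expected} running time (Theorem~\ref{thm:main}(b)). On the erasure channel, by contrast, data-dependent timing can reduce the energy from order $n^{3/2}$ to $n(\ln n)^{O(1)}$ (Proposition~\ref{prop:bec}).
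\item For every rate below capacity there are constants $a,C>0$ such that area $O(\Phi(T))$ is achievable whenever $p\ge e^{-an}$ and $T\ge C\ln L$ (Theorem~\ref{thm:upper}).
\end{enumerate}
These results answer two questions posed at the end of \cite{BK19}. The lower bounds do extend to the Gaussian channel, and polynomially small error probability is achievable with energy $O(n\sqrt{\ln n})$.

Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:model} sets out the model and proves the decoder lower bounds, and Section~\ref{sec:upper} gives the matching circuits. Encoders are treated in Section~\ref{sec:enc}. Section~\ref{sec:lim} contains the erasure channel example and other restrictions on the results, and Section~\ref{sec:future} lists open questions.

\emph{Notation:} Constants, including those hidden by $O$, $\Omega$ and $\Theta$, may depend on the channel, on $R$, and on the number $q$ of state bits in a node. They never depend on $n$, $p$ or $T$. We write $x_I$ for the restriction of a word $x$ to the positions in $I$.

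\section{Prior Related Work: Lower Bounds and Constructions\label{sec:prior}}

Bounds on $AT^2$ for coding circuits go back to El Gamal, Greene and Pang \cite{ElGamal}, who measure the enclosing rectangle. Grover, Goldsmith and Sahai \cite{GGS} count occupied area and obtain energy bounds from the event that all inputs of a small subcircuit are erased. Blake and Kschischang \cite{BK15} use many such events at once. For error probability below $1/2$ they obtain $\Omega(n\sqrt{\ln n})$ for parallel decoders, $\Omega(n\ln n)$ for serial decoders, and $\Omega(n\ln^{1/5}n)$ for output-regular decoders. Their later paper \cite{BK19} replaces $\ln n$ by $\ln(1/p)$. Thus, for fully parallel or fully serial decoders of fixed running time on the erasure channel, the order of our energy bound was already known. Our Lemma~\ref{lem:lists} is a version of the same erasure argument.

Grover \cite{Grover} proves a square-root bound in the bit-meters model. He allows data-dependent message lengths in encoders, but only fixed lengths in decoders. Gupta, Guruswami and Singhal \cite{Stream} bound the memory of one-pass decoders with data-dependent output times, under adversarial errors.

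The closest upper bound is due to Blake \cite{Blake26}. For a suitable binary symmetric channel, he decodes expander-based codes on a mesh with $T=O(\sqrt{\ln(1/p)}\,\mathrm{polylog}\,n)$ and $E=O(n\sqrt{\ln(1/p)}\,\mathrm{polylog}\,n)$. Theorem~\ref{thm:upper} removes the polylogarithmic factors, covers every rate below capacity, and covers the whole range of latencies. As in \cite{Blake26}, we split the message into independent blocks whose length is set by the target reliability.

Several of our tools are classical. Cutting a chip into squares and then cutting the history of each square in time is an idea of Bilardi and Preparata \cite{BP}. Area bounds from stored information appear in \cite{Baudet}, randomly shifted grids in \cite{Grover}, and the cut-and-paste principle in \cite{Yao}. The construction uses expander codes \cite{SS,Zemor}, product codes \cite{Elias}, concatenation \cite{Forney}, and standard layout methods \cite{Leiserson}. The main new step in the lower bound is to let the cuts depend on the run while retaining a product structure (Lemma~\ref{lem:sign}), and to turn that structure into decoding errors (Lemma~\ref{lem:swap}).

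\section{Thompson Model\label{sec:model}}

\subsection{Circuit and Channel Model}

A circuit consists of nodes at points of $\mathbb Z^2$, joined by wires. Wires are edge-disjoint grid paths that may cross one another but do not pass through nodes. The area $A$ is the number of grid points occupied by nodes or wires.

Each node is a deterministic automaton with a fixed initial state and at most $2^q$ states, where $q\ge2$ is a constant. The input positions are partitioned into ordered lists, one for each input node, and the output positions likewise. In one cycle a node does the following.
\begin{enumerate}
\item It sends on each of its wires a bit determined by its state, and receives the bit sent from the other end.
\item Depending on its state, it may read the next symbol of its input list.
\item From its state and what it has just received, it computes its new state, and it may write the next symbol of its output list.
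\end{enumerate}
Past the end of a list, reads return a blank and writes are discarded. The dependence on a real input symbol may be any measurable function.

A run \emph{ends} when all outputs have been written and, in an encoder, all message bits have been read. The \emph{latency} $T$, assumed finite, is the expected number of cycles in a run, and $E=AT$.

\begin{defn}
A circuit has a \emph{fixed schedule} if the cycles in which inputs are read and outputs written do not depend on the data. It is \emph{fully parallel} if, moreover, every input and output has its own node, inputs are read in the first cycle, and outputs are written in the last. We call a circuit \emph{self-timed} when no restriction is placed on its schedule.
\end{defn}

A \emph{channel} is either a discrete memoryless channel with finite alphabets, or the Gaussian channel with unit noise variance and the constraint $\sum_jx_j^2\le Pn$ on every codeword. We write $W_x$ for the output law given a letter or word $x$.

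\begin{defn}
A discrete channel is \emph{overlapping} if some output letter has positive probability under every input. It has \emph{full support} if all its transition probabilities are positive. The Gaussian channel is counted in both classes.
\end{defn}

We use these definitions through a cost $\gamma\ge0$ on input letters, extended additively to words, for which every codeword has cost at most $\kappa n$, with $\kappa$ constant. For an overlapping channel there is a probability measure $Q$ with
\begin{equation}
W_x\ge e^{-\gamma(x)}Q\quad\text{for all }x.\label{eq:C1}
\end{equation}
For a full-support channel we have in addition
\begin{equation}
\int\left(\frac{dW_{x'}}{dW_x}\right)^2dW_x\le e^{\gamma(x)+\gamma(x')}\quad\text{for all }x,x'.\label{eq:C2}
\end{equation}
For a discrete channel, take $\gamma=\kappa$ to be a large constant and $Q$ a point mass. For the Gaussian channel, take $\gamma(x)=2x^2+2$, $\kappa=2P+2$ and $Q$ uniform on $[-1,1]$; the integral in \eqref{eq:C2} is then $e^{(x-x')^2}$. Both inequalities extend to words by taking products.

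\subsection{Definitions and Lemmas}

\begin{defn}
The \emph{space-time graph} with horizon $H$ has a vertex $(v,t)$ for every occupied grid point $v$ and every $1\le t\le H$. A \emph{spatial edge} joins $(v,t)$ to $(v',t)$ if a wire uses the grid edge $vv'$. A \emph{temporal edge} joins $(v,t)$ to $(v,t+1)$ if $v$ is a node.
\end{defn}

A run labels each spatial edge with the two bits that cross it. It labels each temporal edge with the node's state and with two \emph{counters}, the numbers of list positions the node has read and written so far. Each vertex imposes a local rule: a wire copies bits and a node follows its automaton. Induction on $t$ gives two facts.
\begin{itemize}
\item[(F1)] For a given input word, the only labeling that obeys all local rules is that of the run.
\item[(F2)] The symbols written within a set of vertices are determined by the symbols read within it and the labels on its boundary edges.
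\end{itemize}

We partition this graph as follows. Suppose $k$ vertices are \emph{marked}, and let $K$ be a positive integer. Tile the plane by $h\times h$ squares. Writing $v=(v_1,v_2)$, order the vertices above each tile lexicographically, either by $(t,v_1,v_2)$ or by $(v_1,v_2,t)$. In each tile, \emph{cut} this order immediately after every $K$th marked vertex. The resulting intervals are the \emph{cells}. There are at most $k/K$ cuts, and a cell has at most $K$ marks. Put
\[
\Psi(K,H)=\max\left\{K,\ \frac{k\sqrt K}{H},\ \frac{kK}{H^2}\right\}.
\]

\begin{lem}\label{lem:cells}
Let $0<\eta<1$, $K\ge6/\eta$ and $A\le\frac{\eta^2}{48}\Psi(K,H)$. The tiling and the order can be chosen so that, for every marking of $k$ vertices, at most $\eta k$ edges join different cells.
\end{lem}
\begin{IEEEproof}
Let $h=\lceil4AH/(\eta k)\rceil$. Wires use at most $2A$ grid edges, and a randomly shifted tiling separates the ends of each with probability $1/h$. Fix a shift for which at most $2AH/h\le\eta k/2$ space-time edges join different tiles.

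In the order $(t,v_1,v_2)$, a cut is straddled by at most one temporal edge per node of the tile, and by spatial edges of only one cycle. These are at most $3\min\{A,h^2\}$ edges. In the order $(v_1,v_2,t)$, a cut is straddled by at most $hH+H+1\le3hH$ edges. We choose the order with the smaller bound. Since there are at most $k/K$ cuts, it suffices to show
\[
\min\{A,h^2,hH\}\le\eta K/6.
\]
This is clear if $h=1$. Otherwise $h\le8AH/(\eta k)$. According to which term attains the maximum in $\Psi$, the hypothesis gives $A\le\eta^2K/48$, or $h^2\le\eta^2K/36$, or $hH\le\eta K/6$.
\end{IEEEproof}

We now relate such partitions to errors. Let $M$ be the message and $x(\mu)$ the codeword of message $\mu$. We will twice use the implication
\begin{equation}
z\ge0,\quad\tfrac23(1-e^{-z})\le\Pe\le\tfrac12\quad\Longrightarrow\quad\Pe\ge z/3.\label{eq:elem}
\end{equation}
It holds because its hypothesis forces $z\le\ln4$, and on that range $1-e^{-z}\ge z/2$.

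\begin{lem}\label{lem:lists}
Let the channel be overlapping, $\Pe\le1/2$ and $J\ge16$. Let $I_1,\dots,I_J$ be disjoint sets of channel positions, and $U_1,\dots,U_J$ disjoint nonempty sets of message positions. Suppose that, for every received word $y$, the estimate of $M_{U_i}$ lies in a set $G_i(y_{I_i})$ of size at most $2^{|U_i|-1}$. Then
\[
\Pe\ge\frac J{12}\,e^{-4\kappa n/J}.
\]
\end{lem}
\begin{IEEEproof}
Let $r_i(\mu)$ be the probability that $\mu_{U_i}\notin G_i(V)$ when the letters of $V$ are drawn independently from $Q$. The variables $r_i(M)$ are independent, lie in $[0,1]$, and have mean at least $1/2$. By Chebyshev's inequality, $\rho=\sum_ir_i(M)$ is at least $J/4$ with probability at least $1-4/J\ge3/4$.

Fix a message $\mu$ with $\rho\ge J/4$, and let $\gamma_i$ be the cost of $x(\mu)_{I_i}$. Given $M=\mu$, the events $\mu_{U_i}\notin G_i(Y_{I_i})$ are independent, and each causes an error. By \eqref{eq:C1} and Jensen's inequality, their probabilities sum to at least
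\[
\sum_ir_ie^{-\gamma_i}\ge\rho\exp\Big(-\frac1\rho\sum_ir_i\gamma_i\Big)\ge\rho e^{-\kappa n/\rho}\ge\frac J4e^{-4\kappa n/J}=:z.
\]
Hence $\Pe\ge\frac34(1-e^{-z})$, and \eqref{eq:elem} applies.
\end{IEEEproof}

For a self-timed circuit this argument is unavailable, because a cell whose inputs are erased may wait for help. We instead group together runs that look alike from outside the cells.

\begin{defn}
A set $Z$ of input words is \emph{$K$-split} if there are partitions $(I_i)$ of the input positions and $(U_i)$ of the output positions, with empty parts allowed, such that:
\begin{enumerate}
\item $Z=\prod_iZ_i$, where $Z_i$ is a set of words on $I_i$;
\item on $Z$, the outputs in $U_i$ are a function of the inputs in $I_i$;
\item each part has at most $K$ message bits, that is, $|U_i|\le K$ for a decoder and $|I_i|\le K$ for an encoder.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:sign}
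There are $\lambda>0$ and $K_0$, depending only on $q$ and $R$, with the following property. Let a self-timed encoder or decoder have $k\ge Rn$ message bits and area $A\le\lambda\Psi(K,H)$, where $K\ge K_0$. Then the input words whose runs end by cycle $H$ can be partitioned into at most $2^{k/8}$ sets that are $K$-split.
\end{lem}
\begin{IEEEproof}
Choose $\eta\in(0,1)$ so small that
\begin{equation}
\eta\left[q+\log_2\Big(e+\frac e{R\eta}\Big)+\log_2\Big(e+\frac e\eta\Big)\right]\le\frac1{32}.\label{eq:eta}
\end{equation}
Set $\lambda=\eta^2/48$ and require $K_0\ge6/\eta$. In a run that ends, the joint state of the nodes cannot recur before the end unless a counter has changed in between. Such a run therefore lasts at most $(n+k)2^{qA}$ cycles. As $\Psi$ is nonincreasing in $H$, we may assume $H\le(n+k)2^{qA}$.

Fix the tiling and order of Lemma~\ref{lem:cells}. For a run ending by cycle $H$, mark the $k$ vertices at which message bits are written (decoder) or read (encoder). The \emph{signature} of the run consists of its cuts and the labels on all edges joining different cells. We partition the input words by signature.

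\emph{Each class is $K$-split.} Fix a signature. A cell meets the history of any node in an interval of time. Thus the counters in the signature specify which positions of each list belong to which cell. Assign the final segment of the list of node $v$, including any unread positions, to the cell containing $(v,H)$. This defines $(I_i)$ and $(U_i)$, and property 3) holds.

For each cell $i$ choose an input word $y^{(i)}$ with this signature, and let $y$ agree with $y^{(i)}$ on $I_i$ for all $i$. Label the edges touching cell $i$ as in the run on $y^{(i)}$. The labelings agree on edges between cells, and together they obey every local rule for input $y$. By (F1) they form the run on $y$. This run ends by cycle $H$, and in cell $i$ it has the same outputs and marks as the run on $y^{(i)}$.

In particular, a cell that ends at a cut still has exactly $K$ marks, the last at its final vertex, and any other cell still has fewer than $K$. So $y$ has the same cuts, and hence the same signature. This proves 1). For 2), let $y,y'$ in the class agree on $I_i$, and take $y^{(i)}=y'$ and $y^{(j)}=y$ for $j\ne i$.

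\emph{There are few signatures.} Fix the cuts and put $B=\lfloor\eta k\rfloor$. The bits and states in a signature take at most $2^{qB}$ values. The counters for channel symbols are specified by their increments along each node's history. These are at most $B$ nonnegative integers with sum at most $n$, giving at most $\binom{n+B}B$ choices. The counters for message bits give at most $\binom{k+B}B$ choices. By \eqref{eq:eta}, the product of these three numbers is at most $2^{k/32}$.

We may assume that some run ends by cycle $H$, so that $AH\ge k$. The cuts can then be chosen in at most $(eAHK/k)^{k/K}$ ways. The hypothesis on $A$ implies $AH\le kK$ or $A\le\lambda K$. In either case, by our bound on $H$,
\[
AH/k\le K(1+1/R)2^{q\lambda K}.
\]
Now $q\lambda\le1/32$, and $\log_2(eK^2(1+1/R))\le K/16$ if $K_0$ is large enough. So there are at most $2^{3k/32}$ choices of cuts, and at most $2^{k/8}$ signatures.
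\end{IEEEproof}

The next lemma makes no assumption on the rate. Its idea is that a few classes can carry many messages only if many cells have a real choice of output. The noise can then change that choice in one cell without affecting any other.

\begin{lem}\label{lem:swap}
Let the channel have full support, let $k\ge32$, and let all codewords have cost at most $\kappa n$. Consider at most $2^{k/8}$ disjoint $K$-split sets of received words. Let $s$ be the probability that $Y$ lies in one of them and is decoded correctly. Then $Y$ lies in one of them and is decoded incorrectly with probability at least
\[
\Big(s-\frac18\Big)\frac k{4K}\exp\Big(-128K\Big(1+\frac{\kappa n}k\Big)\Big).
\]
\end{lem}
\begin{IEEEproof}
For one of the sets $Z$, let $D_i(u)\subseteq Z_i$ be the set of local words on which part $i$ outputs $u$. For a message $\mu$ put
\[
\pi_i=W_{x(\mu)_{I_i}}\big(D_i(\mu_{U_i})\big),\qquad\pi(\mu,Z)=\prod_i\pi_i.
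\]
Give the pair $(\mu,Z)$ weight $2^{-k}\pi(\mu,Z)$, so that the total weight is $s$. Discard the pairs with $\pi(\mu,Z)<2^{-k}$. Their weight is at most $2^{-7k/8}$.

Let $\ell=64\kappa nK/k$. For a remaining pair, call part $i$ \emph{ordinary} if $\pi_i\ge2^{-64K}$ and $\gamma(x(\mu)_{I_i})\le\ell$. Each condition fails for at most $k/(64K)$ parts. So at most $k/(32K)$ parts are not ordinary, and they hold at most $k/32$ message bits.

Call a value $u$ \emph{plausible} for part $i$ of $Z$ if $W_\xi(D_i(u))\ge2^{-64K}$ for some channel input word $\xi$ on $I_i$ of cost at most $\ell$. Call the part \emph{ambiguous} if it has at least two plausible values. These two notions do not depend on $\mu$. In an ordinary part, $\mu_{U_i}$ is plausible.

Suppose $Z$ has fewer than $k/(2K)$ ambiguous parts. These hold at most $k/2$ message bits. On the other parts, form a reference word from the unique plausible values, using zeros where there is none. If $(\mu,Z)$ is a remaining pair, then $\mu$ differs from the reference word in at most $k/32$ of these positions. The number of such $\mu$ is at most
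\[
2^{k/2}\sum_{j\le k/32}\binom kj\le2^{3k/4},
\]
since the binary entropy of $1/32$ is below $1/4$. Discard all pairs involving such sets $Z$. Their weight is at most $2^{k/8}2^{3k/4}2^{-k}=2^{-k/8}$.

The surviving pairs have weight at least $s-1/8$. Each has at least $k/(4K)$ parts that are both ordinary and ambiguous. For such a part $i$, choose a plausible $u\ne\mu_{U_i}$, with witness $\xi$. The Cauchy--Schwarz inequality and \eqref{eq:C2} give
\[
W_{x(\mu)_{I_i}}(D_i(u))\ge e^{-2\ell}\,W_\xi(D_i(u))^2\ge e^{-2\ell-128K}.
\]
Consider the event that $Y\in Z$ and that part $i$ is the only part decoded incorrectly. Since $Z$ is a product, this event has probability at least $e^{-2\ell-128K}\pi(\mu,Z)$ given $M=\mu$. For fixed $\mu$, these events are disjoint as $(Z,i)$ varies. Summing them and averaging over $\mu$ proves the lemma.
\end{IEEEproof}

\subsection{Main Lower Bound Results}

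\begin{thm}\label{thm:main}
Fix a channel, $R>0$ and $q$. There is $c>0$ such that the following holds for all sufficiently large $n$ and all $0<p\le1/2$. Let the decoder of an $(n,R,p)$-code have area $A$ and latency $T$. Assume that either
\begin{itemize}
\item[(a)] the channel is overlapping and the decoder has a fixed schedule, or
\item[(b)] the channel has full support and the decoder is self-timed.
\end{itemize}
Then $T\ge c\ln L$ and $A\ge c\,\Phi(T)$. Consequently
\begin{equation}
E\ge c\left(LT+n\sqrt L+\frac{nL}T\right).\label{eq:main}
\end{equation}
\end{thm}
\begin{IEEEproof}
Put $H=T$ in case (a) and $H=\lfloor4T\rfloor$ in case (b). In case (b), Markov's inequality shows that with probability at least $1/4$ the run ends by cycle $H$ with the correct message. Adjust the constants of Lemma~\ref{lem:sign} so that also $\lambda\le1/(768q^2)$ and $K_0\ge24q$. We claim that, for $K_0\le K\le k/32$,
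\begin{equation}
\text{if }A\le\lambda\Psi(K,H)\text{ or }50^H\le K,\text{ then }\Pe\ge\frac k{32K}\,e^{-128(1+\kappa/R)K}.\label{eq:claim}
\end{equation}

Suppose first that $A\le\lambda\Psi(K,H)$. In case (b), the conclusion follows from Lemmas~\ref{lem:sign} and~\ref{lem:swap} with $s\ge1/4$. In case (a), mark the vertices where outputs are written and apply Lemma~\ref{lem:cells} with $\eta=1/(4q)$. Let cell $i$ have $k_i\le K$ marks, and let $b_i$ be $q$ times its number of boundary edges. Then $\sum_ib_i\le2q\eta k=k/2$, so at least $k/(2K)\ge16$ cells have $k_i>b_i$. The counters do not depend on the data. By (F2), once the inputs of cell $i$ are given, its output takes at most $2^{b_i}$ values. Lemma~\ref{lem:lists} yields
\begin{equation}
\Pe\ge\frac k{24K}\,e^{-8\kappa nK/k},\label{eq:fixed}
\end{equation}
which is stronger than required.

Suppose next that $50^H\le K$. Some run writes all $k$ bits in $H$ cycles, so there are at least $k/H$ output nodes. Measure the distance between nodes by the number of wires. At most $25^H$ nodes lie within distance $2H$ of a given node. As $H25^H\le K$, we can greedily choose $J\ge k/K\ge32$ output nodes at pairwise distances greater than $2H$. Select the first message position in the list of each. Whether this bit is written by cycle $H$, and with what value, depends only on inputs of nodes within distance $H$. These $J$ sets of inputs are disjoint.

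In case (a), apply Lemma~\ref{lem:lists} with sets $G_i$ of size one. In case (b), condition on the unselected message bits and regard the selected bits as a message of length $J$. The received words for which all selected bits are written by cycle $H$ form a single $1$-split set. Apply Lemma~\ref{lem:swap} and average over the unselected bits. The average of $s$ is at least $1/4$, so $\Pe\ge\frac J{32}e^{-128(1+\kappa n/J)}$. In both cases \eqref{eq:claim} follows.

Now let $c_1=128(1+\kappa/R)+32/R$ and $K=\lfloor L/(2c_1)\rfloor$. Since $\ln n\le L\le n$, we have $K_0\le K\le k/32$ for large $n$. The lower bound in \eqref{eq:claim} is at least $ne^{-c_1K}\ge ne^{-L/2}>p$. Therefore $A>\lambda\Psi(K,H)$ and $50^H>K$. The theorem follows from $K=\Theta(L)$, $k\ge Rn$ and $H\le4T$.
\end{IEEEproof}

\begin{rem}
The dependence on rate and erasure probability $\epsilon$ in \cite[Thm.~1]{BK19} is retained, with a smaller numerical constant. Take $\kappa=\ln(1/\epsilon)$ and $K=\lfloor k\ln(1/p)/(8\kappa n)\rfloor$. If $24q\le K\le k/32$, the argument for \eqref{eq:fixed} gives $AT^2>kK/(768q^2)$ for every fixed schedule. For a fully parallel circuit, multiplying by $A\ge n$ gives the energy bound of that theorem.
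\end{rem}

\subsection{Scaling Rules for Serialized Decoders}

\begin{cor}\label{cor:serial}
Under the hypotheses of Theorem~\ref{thm:main}, a decoder with at most $j$ output nodes has $E=\Omega(n\sqrt L+nL/j)$. A decoder with $E=O(n\sqrt L)$ has $T=\Omega(\sqrt L)$ and $T=O(n/\sqrt L)$.
\end{cor}
\begin{IEEEproof}
The first statement follows from \eqref{eq:main} and $T\ge k/j$. The second follows from the third and first terms of \eqref{eq:main}.
\end{IEEEproof}

For example, when $p$ is exponentially small in $n$, every decoder covered by Theorem~\ref{thm:main} needs energy $\Omega(n^{3/2})$. The bound of \cite[Thm.~4]{BK19} for output-regular decoders has order $n^{6/5}$ in this case.

\section{Circuits That Meet the Bounds\label{sec:upper}}

In this section we allow nodes of any bounded degree, wires of any bounded width, and a bounded number of reads and writes per node in one step. Replacing each node by a cluster of bounded size, and each step by a bounded number of cycles, returns us to the model at a constant-factor cost.

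\subsection{Definitions and Lemmas}

\begin{defn}
An \emph{encoding map} of a binary linear code with a chosen information set sends each word to the codeword that agrees with it on that set. An \emph{$\alpha$-decoding map} sends each word that differs from a codeword in at most a fraction $\alpha$ of the positions to that codeword.
\end{defn}

The product of two linear codes consists of the arrays whose rows lie in the first code and whose columns lie in the second. By linearity, encoding all rows and then all columns is an encoding map for the product. Likewise, $\alpha$-decoding the rows and then $\alpha'$-decoding the columns is an $\alpha\alpha'$-decoding map, because at most a fraction $\alpha'$ of the rows can be wrong after the first stage.

A \emph{pipeline} is a Boolean circuit of fan-in and fan-out at most two in which all wires join consecutive layers, with inputs in the first layer and outputs in the last. It accepts a new word in every cycle. The next lemma is the expander code construction of \cite{SS,Zemor}; we include the proof to fix the form we need.

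\begin{lem}\label{lem:exp}
For every $\zeta\in(0,1)$ there is $\alpha>0$ such that, for all large $d$, some binary linear code $\mathcal C_d$ of length $d$ and rate at least $1-\zeta$ has an encoding map and an $\alpha$-decoding map computed by pipelines of size $O(d^2)$ and depth $O(\ln d)$.
\end{lem}
\begin{IEEEproof}
By the Gilbert--Varshamov bound, for some $\delta>0$ and all large $\Delta$ there is a linear code $\mathcal C_0$ of length $\Delta$ and rate at least $1-\zeta/3$ that corrects $\delta\Delta$ errors. Fix such a $\Delta\ge3$ with $2\sqrt{\Delta-1}\le\delta\Delta/4$, and let $v=\lfloor d/\Delta\rfloor$. By \cite{MSS}, there is a $\Delta$-regular bipartite multigraph with $v$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$. Place bits on its edges, require a word of $\mathcal C_0$ at each vertex, and pad with zeros to length $d$. The dimension is at least $(1-2\zeta/3)v\Delta\ge(1-\zeta)d$.

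Decode $\mathcal C_0$ at all vertices of one side, then of the other, alternately. Put $\alpha=\delta^2/4$. If there are at most $\alpha d\le\delta^2v\Delta/2$ errors, then at most $\delta v/2$ vertices are decoded wrongly in the first round. Let $S$ and $S'$ be the wrongly decoded vertices of two successive rounds, with $|S|\le\delta v/2$. Every vertex of $S'$ has more than $\delta\Delta$ edges to $S$. The expander mixing lemma gives
\[
\delta\Delta|S'|\le\frac{\Delta|S||S'|}v+\frac{\delta\Delta}4\sqrt{|S||S'|},
\]
so $|S'|\le|S|/4$. Thus $O(\ln d)$ rounds suffice, each of size $O(d)$ and constant depth. The encoding map is linear, so it is computed by $d$ balanced copying trees followed by $d$ balanced parity trees.
\end{IEEEproof}

\begin{lem}[cf.\ \cite{Leiserson}]\label{lem:wire}
In a layout contained in a square, two nodes that each have an unused side can be joined by a wire while increasing the side of the square by $O(1)$. Hence a circuit with $S$ nodes fits in a square of side $O(S)$.
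\end{lem}
\begin{IEEEproof}
Insert a new grid line next to each of the two nodes, on its unused side, stretching the wires that cross it. Add an empty frame around the layout. Route the wire along the new lines and the frame. For the second statement, start with isolated nodes and add the wires one by one.
\end{IEEEproof}

\begin{lem}\label{lem:pipe}
For $N=d^3$ let $\mathcal P_N$ be the threefold product of $\mathcal C_d$. It has an encoding map and an $\alpha^3$-decoding map computed by pipelines of depth $O(\ln N)$ that fit in a square of side $O(N)$.
\end{lem}
\begin{IEEEproof}
Use three stages, each with $d^2$ copies of a pipeline from Lemma~\ref{lem:exp}. By Lemma~\ref{lem:wire}, each copy fits in a square of side $O(d^2)$. The $3d^2$ copies therefore fit in a square of side $O(d^3)$. Adding the $2N$ wires between stages increases the side by $O(N)$.
\end{IEEEproof}

We now define the code. Given $R$ below capacity, fix $R'$ strictly between $R$ and capacity, and fix $\zeta$ with $(1-\zeta)^7R'\ge R$. Take $\alpha$ from Lemma~\ref{lem:exp} and set $\theta=(2e)^{-1/\alpha^6}$. By the channel coding theorem \cite{Gallager}, there is an \emph{inner code} of constant length $n_0$ with $k_0\ge R'n_0$ message bits and maximal error probability at most $\theta$. For the Gaussian channel, take its codewords to have squared norm at most $Pn_0$. Approximating its decoding regions by unions of boxes, we may also assume that it is decoded from finitely quantized outputs. A single node can then encode or decode the inner code.

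Let $w\le N$ be large powers of $8$ and put $m=wN$. A \emph{block} is an array of $N$ rows and $w$ columns with entries in $\{0,1\}^{k_0}$. In each of its $k_0$ bit planes, the rows lie in $\mathcal P_w$ and the columns in $\mathcal P_N$. The message occupies the information positions, and each entry is sent with the inner code. A block takes $n_0m$ channel uses and has rate at least $(1-\zeta)^6R'$.

Decode the entries, then the rows, then the columns. This succeeds unless more than $\alpha^6m$ entries are decoded wrongly. The failure probability is thus at most
\begin{equation}
2^m\theta^{\alpha^6m}=e^{-m}.\label{eq:block}
\end{equation}

\begin{lem}\label{lem:unit}
Let $g\le N$ be a power of two. There is a fixed-schedule circuit of area $O(N^2)$, with $g$ input nodes and $g$ output nodes, that decodes successive blocks in $O(m/g+\ln N)$ cycles each. There is also a fully parallel circuit of area $O(N^2)$ that decodes one block in $O(w+\ln N)$ cycles. Both statements also hold for encoding.
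\end{lem}
\begin{IEEEproof}
All components treat the $k_0$ bit planes side by side. Store the array in $N/w$ meshes of $w\times w$ registers. On command, a mesh shifts its contents one place down or one place to the right.

\emph{Rows.} Give each mesh its own pipeline for $\mathcal P_w$, fed by its bottom row and feeding its top row. The mesh and pipeline form a loop of length $w+O(\ln w)$. After that many downward shifts, every row has been processed once and is back in its place.

\emph{Columns.} One pipeline for $\mathcal P_N$ is fed by the right ends of all $N$ rows and feeds their left ends. In the same way, $w+O(\ln N)$ shifts to the right process every column.

\emph{Input and output.} Link the rows end to start into $g$ chains of $m/g$ registers. The first register of a chain is an input node and the last is an output node; these also handle the inner code. Loading and unloading each take $m/g\ge w$ shifts. Each register holds a permanent flag saying whether it is an information position, and copies of these flags are shifted along with the data. A decoder writes only flagged entries. In an encoder, one more wire passes each flag reaching the end of a chain to its start, where it indicates whether the next entry is to be read or set to zero. For the fully parallel version, attach input and output nodes directly to the registers instead.

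\emph{Control.} The command sequence for one block has length $O(m/g+\ln N)=O(N^2)$. It circulates in a ring of that many nodes, folded into a square of side $O(N)$. Commands are broadcast through a complete binary tree whose leaves are the registers, so that all registers receive them with the same delay $O(\ln N)$. Within each mesh the tree is drawn as an H-tree, of side $O(w)$.

\emph{Area.} The meshes and row pipelines are $O(N/w)$ squares of side $O(w)$. Together they fit in a square of side $O(\sqrt{Nw})=O(N)$. The column pipeline and the ring also have side $O(N)$. Only $O(N)$ further nodes and wires are needed, and Lemma~\ref{lem:wire} adds them within side $O(N)$.
\end{IEEEproof}

\subsection{Main Upper Bound Results}

\begin{thm}\label{thm:upper}
Fix a channel and a rate $R>0$ below its capacity. There are constants $a,C,q>0$ such that the following holds for all sufficiently large $n$, all $e^{-an}\le p\le1/2$ and all $T\ge C\ln L$. Some $(n,R,p)$-code has a fixed-schedule encoder and decoder, each with latency at most $T$, area at most $C\Phi(T)$, and at most $\max\{1,Cn/T\}$ input nodes and as many output nodes. If $T\le\sqrt L$, the same area and latency are also achieved by fully parallel circuits.
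\end{thm}
\begin{IEEEproof}
For $t\ge\ln L$ we obtain latency $O(t)$ and area $O(\Phi(t))$. The theorem follows by taking $t$ to be a small constant multiple of $T$.

Let $t'=\min\{t,\sqrt L\}$. Let $w$ be the least power of $8$ that is at least $t'$, and let $N$ be the least power of $8$ that is at least $\max\{w,L/w\}$. Then $w\to\infty$ with $n$, and
\[
L\le m\le64L,\qquad\sqrt L\le N\le64L/t'.
\]
Take $a=\zeta/(128n_0)$. For large $n$ we have $L=\ln(n/p)\le2an$, so $n_0m\le\zeta n$. Send $\beta=\lfloor n/(n_0m)\rfloor$ independent blocks. They carry at least $(1-\zeta)^7R'n\ge Rn$ bits. By \eqref{eq:block}, $\Pe\le\beta e^{-m}\le ne^{-L}=p$.

Share the blocks as evenly as possible among $u$ copies of the circuit of Lemma~\ref{lem:unit}. Note that $\beta\le n/L$.
\begin{enumerate}
\item If $t\le\sqrt L$, take $u=\beta$ and $g=N$. The latency is $O(w+\ln N)=O(t)$, the area is $O(\beta N^2)=O(nL/t^2)$, and $ug\le n/t$. The fully parallel version may be used instead.
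\item If $\sqrt L<t\le n/\sqrt L$, take $u=\min\{\beta,\lceil n/(t\sqrt L)\rceil\}$ and $g=N$. The latency is $O(\lceil\beta/u\rceil\sqrt L)=O(t)$, the area is $O(uL)=O(n\sqrt L/t)$, and $ug=O(n/t)$.
\item If $t>n/\sqrt L$, take $u=1$, and let $g$ be the largest power of two not exceeding $\max\{1,n/t\}$. Then $g\le\sqrt L\le N$. The latency is $O(\beta m/g)=O(t)$ and the area is $O(L)$.
\end{enumerate}
In each case there are at most $ug$ input nodes and at most $ug$ output nodes.
\end{IEEEproof}

\begin{cor}\label{cor:tight}
Consider fixed-schedule decoders on an overlapping channel, or self-timed decoders on a full-support channel. Fix $R>0$ below capacity and a large enough constant $q$. Let $n$ be large and $e^{-an}\le p\le1/2$. Among decoders of $(n,R,p)$-codes:
\begin{enumerate}
\item the least latency is $\Theta(\ln L)$;
\item for $T\ge C\ln L$, the least area at latency at most $T$ is $\Theta(\Phi(T))$;
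\item the least energy with at most $j\ge1$ output nodes is $\Theta(n\sqrt L+nL/j)$;
\item the least energy overall is $\Theta(n\sqrt L)$, and a fully parallel decoder attains this order.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
The lower bounds are Theorem~\ref{thm:main} and Corollary~\ref{cor:serial}, together with the fact that $\Phi$ is decreasing. The upper bounds come from Theorem~\ref{thm:upper}. For 3), take $T=\max\{\sqrt L,Cn/j\}$ and use $L\le n$. For 4), take $T=\sqrt L$.
\end{IEEEproof}

With $p=n^{-b}$ for a constant $b>0$, part 4) gives energy $\Theta(n\sqrt{\ln n})$. This is the scheme asked for in \cite{BK19}.

\section{Encoder Lower Bounds\label{sec:enc}}

An encoder does not see the noise, so it cannot react to erasures. Accordingly, its lower bound holds for self-timed circuits on all overlapping channels. Theorem~\ref{thm:upper} shows that the bound is tight in the range covered there.

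\begin{thm}\label{thm:enc}
Fix an overlapping channel, $R>0$ and $q$. For large $n$ and $0<p\le1/2$, a self-timed encoder of an $(n,R,p)$-code with latency $T$ has $A=\Omega(\Phi(T))$, whatever decoding rule is used.
\end{thm}
\begin{IEEEproof}
Take $H=\lfloor4T\rfloor$ and $K=\lfloor L/(2c_1)\rfloor$, as in the proof of Theorem~\ref{thm:main}. Suppose that $A\le\lambda\Psi(K,H)$. By Markov's inequality and Lemma~\ref{lem:sign}, at least $3/4$ of the messages lie in a family of at most $2^{k/8}$ disjoint $K$-split sets. The sets of size below $2^{k/2}$ hold at most a fraction $2^{-3k/8}$ of the messages. So with probability at least $2/3$, the message lies in a set $Z=\prod_iZ_i$ of size at least $2^{k/2}$. Such a set has $J\ge k/(2K)$ factors with $|Z_i|\ge2$.

Reveal $Z$ to the decoder. The parts of the message are then independent and uniform on the sets $Z_i$, and they are encoded separately into disjoint channel positions. The best success probability is therefore the product of the best success probabilities for the parts.

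Let $\gamma_i$ be the largest cost of a local codeword of part $i$. Since $Z$ is a product, one message attains all these maxima, so $\sum_i\gamma_i\le\kappa n$. By \eqref{eq:C1}, the output laws of part $i$ share a common component of mass $e^{-\gamma_i}$. If $|Z_i|\ge2$, this part is thus decoded wrongly with probability at least $e^{-\gamma_i}/2$. By Jensen's inequality these probabilities sum to at least
\[
\frac J2e^{-\kappa n/J}\ge\frac k{4K}e^{-2\kappa K/R}=:z.
\]
Hence $\Pe\ge\frac23(1-e^{-z})$. Now \eqref{eq:elem} gives $\Pe\ge z/3\ge ne^{-c_1K}>p$, a contradiction.
\end{IEEEproof}

\section{Limitations of Results\label{sec:lim}}

The two cases of Theorem~\ref{thm:main} cannot be merged. For exponentially small error, \eqref{eq:main} requires energy $\Omega(n^{3/2})$, and a self-timed erasure decoder can use far less.

\begin{prop}\label{prop:bec}
Consider the binary erasure channel with erasure probability $\epsilon\in(0,1)$, and let $0<R<1-\epsilon$. There is $a'>0$ such that, for large $n$, some $(n,R,e^{-a'n})$-code has a self-timed decoder with $E\le n(\ln n)^{O(1)}$.
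\end{prop}
\begin{IEEEproof}
Use the fully parallel construction of Section~\ref{sec:upper} with a longer inner code. Take a linear code of length $n_0=\Theta(\ln n)$ and rate at least $R'$ whose message is left undetermined by the erasures with probability at most $n^{-2}$. Such a code exists by the random coding bound for linear codes \cite{Gallager}. Gaussian elimination, by a circuit of polylogarithmic area and latency, either returns the correct entry or reports failure.

Take $w=N$, with $m=w^2$ the largest power of $64$ such that $n_0m\le\zeta n$. There are $\beta=O(1)$ blocks, and the rate is at least $R$ as before. Replace failed entries by zeros. As in \eqref{eq:block}, the outer decoding fails with probability at most $\beta2^mn^{-2\alpha^6m}=e^{-\Omega(n)}$. Nodes and wires now become subcircuits and bundles of polylogarithmic size. So the area is at most $n(\ln n)^{O(1)}$, and the outer decoding takes at most $\sqrt n(\ln n)^{O(1)}$ cycles.

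Let each information position write its entry as soon as its inner decoder succeeds, and wait for the outer decoder only after a failure. Some inner decoder fails with probability at most $1/n$. The expected latency is therefore $(\ln n)^{O(1)}$.
\end{IEEEproof}

Our constants are not optimized, and those of the construction deteriorate as $R$ approaches capacity. The construction uses the usual convention that a wire of any length has unit delay. The lower bounds assume deterministic nodes, inputs that are read at most once, and a fixed assignment of positions to ordered lists. Finally, $E=AT$ charges every wire in every cycle of a run, whether or not it switches.

\section{Future Work\label{sec:future}}

We have not determined the optimal tradeoff for self-timed decoders on the erasure channel, or on other overlapping channels with zero transition probabilities. Proposition~\ref{prop:bec} exploits inner decoders that never err without noticing. This suggests that the answer depends on whether the rate exceeds the zero-undetected-error capacity. It would also be useful to know the tradeoff when channel outputs may be read repeatedly from an external memory.

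\end{document}
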